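\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\MIN}{\textup{MIN}}
\newcommand{\LEX}{\textup{MINthenMAX}}
\newcommand{\Play}{\textup{\textsc{Play}}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\Grid}{\mathsf{Grid}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mixed Equilibria under Interval Type Ambiguity Require Exponential Time, Even with a Fixed Number of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player who knows only the range of an opponent's value may judge his actions by their worst outcome. We ask what this does to the difficulty of finding equilibria. We study two-bidder auctions given by arbitrary finite tables of winning probabilities and payments. Values are private and lie in $[0,1]$, bids may be mixed, and the number of bids is a sufficiently large constant.

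Under the uniform prior, an $\eps$-equilibrium can be found in polynomial time, with $\eps$ written in binary. We prove that under Wald's MiniMax principle the same task is EXPTIME-hard and requires exponential time. The separation uses no complexity assumption. It persists when bidders give an arbitrarily small positive weight to the worst outcome and the remaining weight to the uniform prior or to the best outcome.

For these decision models it is also undecidable whether a given bid is used in equilibrium, even when an equilibrium exists and is unique up to finitely many types. Under Nehama's \LEX{} model, such a unique equilibrium cannot even be approximated by an algorithm. All the lower bounds come from one construction, in which the equilibrium of a one-shot auction solves an infinite-horizon game of perfect information.
\end{abstract}

\noindent\textbf{\underline{Keywords}}: Games with ambiguity, Wald's MiniMax principle, \LEX{} equilibrium, Equilibrium computation, Undecidability

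\section{Introduction}

A bidder often knows the range of a rival's value without having a distribution over it. Nehama~\cite{Neh} models such scenarios as \emph{games with type ambiguity}. His players follow Wald's principle~\cite{Wald}, called \MIN, or its refinement \LEX, which compares best outcomes when worst outcomes are tied. Related models include robust games~\cite{AB}, games with strict type uncertainty~\cite{HB}, and games and auctions with multiple priors~\cite{KU,BOP}.

If such a model is to serve as an alternative to Bayesian analysis, one must be able to work out what it predicts for a given mechanism. The evidence in~\cite{Neh} is encouraging. In the trading mechanisms analyzed there, a pure equilibrium has at most two prices, even when the types fill an interval. For finite games, that work places the search for a \MIN{} equilibrium in PPAD, and concludes that ambiguity brings no additional computational difficulty.

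The PPAD statement concerns games whose types are listed one by one. In this work we show that the conclusion is reversed when types are described in the usual economic way, as a range of values. Section~\ref{sec:model} defines the model. Sections~\ref{sec:duel} and~\ref{sec:prog} give the main construction, and Sections~\ref{sec:approx} and~\ref{sec:exact} apply it to approximate and to exact equilibria.

\subsubsection*{Computing equilibria under a prior}

Equilibria of Bayesian auctions can be hard to compute. Filos-Ratsikas et al.~\cite{FGHLP} proved PPAD-completeness for first-price auctions with subjective priors; see~\cite{FGHK,CCCPS} for recent work on symmetric and on correlated priors. Cai and Papadimitriou~\cite{CP} proved PP-hardness for simultaneous auctions of many items. On the other hand, \cite{FGHLP} gives a polynomial-time algorithm when the numbers of bidders and bids are fixed and the priors are independent and piecewise polynomial. For two bidders with uniform priors, the same method applies to arbitrary allocation and payment rules (Prop.~\ref{prop:bayes}).

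Hardness for exponential time is known for zero-sum games with exponentially many actions~\cite{FKS}. Our games have a constant number of actions, and a type is one number on which utility depends linearly. We know of no earlier unconditional separation between the cost of computing equilibria with a prior and without one.

\subsubsection*{An exponential gap}

Our main result (Thm.~\ref{thm:exp}) concerns two bidders who have at most $m_0$ bids each, for an absolute constant $m_0$. They evaluate a mixed bid by a weighted average of its worst outcome, its best outcome, and its mean outcome under the uniform prior. We show that if the worst outcome has positive weight, then finding out what a single type plays in some $\eps$-equilibrium is EXPTIME-hard. Moreover, for some $c>0$ it cannot be done in time $O(2^{cL})$ on inputs of length $L$. This covers \MIN, Hurwicz's criterion with positive pessimism, and every positive amount of contamination of the uniform prior.

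The tolerance $\eps$ is part of the input, and in the hard instances it is exponentially small. Equivalently, the tolerance is one unit of money, and values and payments range over numbers with $O(L)$ bits. The continuum of types is not essential: under \MIN{} the bound also holds for exact equilibria when values lie on a finite grid whose size is given in binary (Cor.~\ref{cor:grid}).

\subsubsection*{Unique equilibria that cannot be predicted}

Exact questions are undecidable, and the reason is neither non-existence nor multiplicity of equilibria. Theorem~\ref{thm:undec} gives auctions with at most $m_0$ bids that have an equilibrium, unique up to finitely many types, for which no algorithm can tell whether a given bid is used. Under \LEX{} the tie-breaking turns this into a large effect. All types in an interval play the same one of two pure bids, and no algorithm can tell which.

Our auctions are constructed for the purpose, and we claim no hardness for standard formats such as the first-price auction. The constructions also rely on mixed bids.\footnote{If only pure bids are allowed, as in the applications in~\cite{Neh}, the worst and best outcomes depend only on the set of bids that the opponent uses. There are finitely many such sets to try.}

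\subsubsection*{Hierarchies of worst cases}

Under an independent prior, all types of a bidder respond to the same object, the opponent's average bid. Under ambiguity each type responds to the opposing type that is worst for him. That type responds to a worst type of his own, and so on forever. We choose the tables so that this hierarchy is the optimal play of a prescribed infinite game. Each type reveals through his mixed bid both his position in that game and its value. Taking a worst case then looks up the best move from that position.

The ingredients have precedents. Mixed actions are used to carry out arithmetic in~\cite{DGP}, and matrix games with one parameter are used to generate rational functions in~\cite{ASZ}. Encodings of a machine configuration by numbers go back to~\cite{Min,KCG}, and our test against accumulated error is a countdown, as in~\cite{JLS}. The main work is to make the look-up operate with linear private values, and to prove that every equilibrium, exact or approximate, performs it.

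\section{Model}\label{sec:model}

An \emph{auction} consists of finite sets of \emph{bids} $B^1,B^2$ and, for every $b\in B^1\times B^2$,
\begin{itemize}
\item rational winning probabilities $\alpha^1(b),\alpha^2(b)\ge0$ whose sum is at most $1$;
\item rational payments $\tau^1(b),\tau^2(b)$.
\end{itemize}
The \emph{type} of a bidder is his value $v\in[0,1]$. His utility is $u^i(v;b)=v\alpha^i(b)-\tau^i(b)$, extended to mixed bids by expectation. Each bidder knows his own type and considers every opposing type possible. A \emph{strategy} is a map $\sigma^i\colon[0,1]\to\Delta(B^i)$, which we require to be measurable whenever a mean is taken. Throughout, $\|\cdot\|$ is the maximum norm.

\subsection{Preferences under ambiguity}

A type $v$ who plays the mixed bid $x$ faces the outcomes $O(w)=u^i(v;x,\sigma^{-i}(w))$, one for each opposing type $w$.

\begin{defn}[Weighted rules]
A \emph{weighted rule} is given by rationals $\rho,\rho',\rho''\ge0$ that sum to $1$. It evaluates $x$ by
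\[
\rho\inf_w O(w)+\rho'\sup_w O(w)+\rho''\int_0^1O(w)\,dw .
\]
It is \emph{cautious} if $\rho>0$.
\end{defn}

These are the neo-additive preferences of~\cite{CEG}. The case $\rho=1$ is \MIN, and $\rho''=1$ is the \emph{Bayesian rule}. Hurwicz's criterion has $\rho''=0$, and the contamination model used in~\cite{BOP} has $\rho'=0$. A \LEX{} bidder compares the pairs $(\inf O,\sup O)$ lexicographically.

\subsection{Equilibria and their computation}

A profile is an \emph{$\eps$-equilibrium} under a weighted rule if no type can raise his evaluation by more than $\eps$. It is an \emph{equilibrium} if this holds with $\eps=0$. In a \emph{\LEX{} equilibrium} every type plays a lexicographically optimal mixed bid, so it is also a \MIN{} equilibrium. We say that the equilibrium is \emph{essentially unique} if one exists and all equilibria agree outside one finite set of types. A bid is \emph{used} if a positive measure of types play it with positive probability.

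Our lower bound holds for the following weak version of equilibrium computation.

\begin{defn}[The problem $\Play(m)$]
The input is an auction with at most $m$ bids per bidder, a rational $\eps>0$, a rational type $v$ of one bidder, and one of his bids $b$, all written in binary. The output is a number within $1/4$ of the probability with which $v$ plays $b$ in some $\eps$-equilibrium.
\end{defn}

\begin{prop}\label{prop:bayes}
Fix $m$. Under the Bayesian rule, an $\eps$-equilibrium of an auction with at most $m$ bids per bidder can be computed in polynomial time, so $\Play(m)$ can be solved in polynomial time. One can also decide in polynomial time whether a given bid is used in some equilibrium.
\end{prop}

The proof follows the cutoff method of~\cite{FGHLP} and is in Appendix~\ref{app:bayes}.

\section{Auctions that solve infinite games}\label{sec:duel}

\subsection{Duels}

\begin{defn}[Duel]
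A \emph{duel} is a finite directed graph together with a rational $\beta\in(0,1)$. Each node belongs to one of the two bidders and has an outgoing edge. Each edge $g\to h$ joins nodes of different bidders and carries a rational polynomial $P_{gh}(x,y)$. The \emph{values} of the duel are the continuous functions $f_g\colon[0,1]\to\mathbb R$ that satisfy
\begin{equation}\label{eq:duel}
f_g(x)=\max_{h:\,g\to h}\ \max_{y\in[0,1]}\bigl[P_{gh}(x,y)-\beta f_h(y)\bigr].
\end{equation}
The duel is \emph{normalized} if all $f_g\ge0$ and all $P_{gh}\le1/2$ on $[0,1]^2$.
\end{defn}

Equation~\eqref{eq:duel} is the Shapley equation~\cite{Sha} of a discounted zero-sum game with alternating moves. Its right-hand side is a contraction. Hence the values exist, are unique, and are the limit of iteration from zero.

\begin{thm}[Simulation]\label{thm:sim}
Fix a cautious rule. From a normalized duel one can compute the following auctions. In \textup{(b)} and \textup{(c)} we assume that bidder~1 has a designated node $o$ whose value is a constant $f_o$.
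\begin{itemize}
\item[\textup{(a)}] An auction with an essentially unique equilibrium, together with an integer $d$ and a bid $b_g$ for each node $g$. There is a polynomial $\pi_g$ mapping an interval of types onto $[0,1]$ such that, in every equilibrium, each type $v$ in that interval plays $b_g$ with probability $f_g(\pi_g(v))/(d+1)$. If $f_g\equiv0$, no type plays $b_g$.
\item[\textup{(b)}] Given also a rational $\gamma\in(0,1]$ with $f_o\notin(0,2\gamma)$, an auction with an essentially unique equilibrium, a rational $\eps>0$, and a rational type. In every $\eps$-equilibrium this type plays a bid $\yes$ with probability at least $5/6$ if $f_o=0$, and at most $1/6$ otherwise.
\item[\textup{(c)}] An auction with an essentially unique \LEX{} equilibrium, and an interval of types. In every \LEX{} equilibrium these types play the pure bid $\yes$ if $f_o=0$, and the pure bid $\no$ otherwise.
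\end{itemize}
The number of bids depends only on the graph and on the degrees of the polynomials. When these are fixed, the construction takes polynomial time and its output has length linear in that of its input.
\end{thm}

\subsection{The construction}

It is convenient to let types range over $[0,N]$, with the uniform prior on that interval, and to specify utilities as arbitrary affine functions of the bidder's own type. To get an auction, substitute $v=Nv'$, multiply all utilities by a positive constant that brings their slopes into $[-1/4,1/4]$, and add $v'/4$. This preserves all preferences and multiplies $\eps$ by that constant. In variant~(c) we apply the construction with the rule \MIN.

\paragraph{Roles.}
Let $d\ge1$ be at least three times the degree of every $P_{gh}$. The bids of each bidder are divided into \emph{roles} $1,\dots,R$, where $R$ is even. Among his even-numbered roles are:
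\begin{itemize}
\item one role for each of his nodes;
\item $2d$ \emph{tests}, named $(k,+)$ and $(k,-)$ for $k=1,\dots,d$;
\item a \emph{switch}, for bidder~2 in variants (b) and (c) only;
\item the \emph{jackpot}, which is role $R$.
\end{itemize}
All other roles are \emph{blanks}. Role $j$ has center $c_j=(j-\frac12)/R$. A type $v\le1$ is \emph{near} $j$ if $|v-c_j|<\frac2{3R}$, and is in the \emph{core} of $j$ if $|v-c_j|\le\frac1{3R}$. Types above $1$ are near the jackpot only. A core type is near one role only. Every type is near at most two roles, and at most one of them is not a blank.

\paragraph{Positions.}
Let $T_3(z)=4z^3-3z$. For a node $g$ put
\[
\pi_g(v)=\tfrac12+\tfrac12T_3\bigl(\tfrac32R(v-c_g)\bigr).
\]
This polynomial maps the types near $g$ into $[0,1]$, and it maps the core of $g$ onto $[0,1]$. Write
\[
F_g(v)=f_g(\pi_g(v)),\qquad p_{gh}(v,w)=P_{gh}(\pi_g(v),\pi_h(w))=\sum_{k,l=0}^d a^{gh}_{kl}v^kw^l .
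\]
If $g\to h$, $v$ is near $g$, and $w$ is near $h$, then
\begin{equation}\label{eq:bell}
0\le F_g(v)\le\tfrac12,\qquad p_{gh}(v,w)\le\tfrac12,\qquad F_g(v)\ge p_{gh}(v,w)-\beta F_h(w).
\end{equation}
For each such $v$, the last inequality is an equality for some $h$ and some $w$ in the core of $h$.

\paragraph{Bids.}
A blank, a test, and the jackpot have one bid each. The switch has two bids, $\yes$ and $\no$; the \emph{point} of a mixture of them is its probability of $\yes$. The bids of a node $g$ are the $d+2$ vertices of the simplex
\[
\Sigma=\{(\xi_1,\dots,\xi_d,t)\ge0:\ \xi_1+\dots+\xi_d+t\le d+1\},
\]
which contains the unit cube. A mixture of these bids is determined by its mean $(\xi,t)\in\Sigma$, which we call its \emph{point}. The bid $b_g$ is the vertex with $t=d+1$, so its probability in the mixture is $t/(d+1)$.

We want a type $v$ in role $g$ to play $(\vec v,F_g(v))$, where $\vec v=(v,v^2,\dots,v^d)$. With the convention $\xi_0=\zeta_0=1$, put
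\[
\widehat p_{gh}(\xi,\zeta)=\sum_{k,l}a^{gh}_{kl}\xi_k\zeta_l,\qquad C=(d+1)\Bigl(1+\max_{g\to h}\sum_{k,l}|a^{gh}_{kl}|\Bigr).
\]
The functions $p_{gh}(\cdot,w)$ and $F_g$ are $C$-Lipschitz. For points of $\Sigma$ and $v,w\in[0,1]$ we also have
\begin{equation}\label{eq:lip}
|\widehat p_{gh}(\xi,\zeta)-p_{gh}(v,w)|\le C\|\xi-\vec v\|+C\|\zeta-\vec w\| .
\end{equation}

\paragraph{Utilities.}
A bid in role $j$ gives type $v$ the \emph{screening payoff}
\[
M(2c_jv-c_j^2)=Mv^2-M(v-c_j)^2
\]
plus a \emph{bonus}. Let $\eta=(1-\beta)/2$ and $\Lambda=10Cd$, and in variant~(c) let $\gamma=0$. Against opposing bids other than the jackpot, the bonus is as follows.
\[
\begin{array}{|l|l|l|}
\hline
\text{Own bid}&\text{Opposing bid}&\text{Bonus}\\\hline
(\xi,t)\text{ in }g&\text{test }(k,\pm)&-\eta t\pm\Lambda(\xi_k-v\xi_{k-1})\\
(\xi,t)\text{ in }g&(\zeta,s)\text{ in }h,\text{ where }g\to h&-\eta t+\bigl(t+\beta s-\widehat p_{gh}(\xi,\zeta)\bigr)\\
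(\xi,t)\text{ in }g&\text{any other}&-\eta t\\\hline
\yes&(\zeta,s)\text{ in }o&\gamma-s\\
\yes&\text{any other}&\gamma\\\hline
\text{any other}&\text{any}&0\\\hline
\end{array}
\]
Each entry is affine in $v$. It is also affine in each of the two points, so the table remains valid for mixtures within a role.

Let $J$ bound the absolute values of these entries for $v\in[0,1]$. Against the jackpot every bid has bonus $J$, except that in variant~(c) the bid $\yes$ has bonus $J+1$. Put $K=J+1$ and $M=6R^2(2K+1)$, and note that $K\ge\Lambda\ge C$. Finally, let $N$ be the least positive integer for which
\[
\kappa:=\frac{2K}{\rho N}\le\frac{\eta^2}{18C},\qquad\text{and in variant (b) also }\kappa\le\frac\gamma4 .
\]

The screening payoff assigns types to roles, and the tests punish $\xi\ne\vec v$. The second line of the table punishes a $t$ that is below the value of some available move, while the cost $\eta t$ keeps $t$ from being larger than necessary. The jackpot fixes the best outcome and almost fixes the mean.

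\subsection{The equilibria}

A profile is \emph{tidy} if every type plays only roles near him. In a tidy profile a type is \emph{active} if he puts positive weight on a node or on the switch. For such a type $v$, let $W_v(z)$ be the infimum, over opposing types, of the bonus of the point $z$ of his role. Every opposing test is played purely by its core types. So for $v$ active at a node $g$,
\begin{equation}\label{eq:W}
W_v(\xi,t)=-\eta t+\min\Bigl\{-\Lambda\max_k|\xi_k-v\xi_{k-1}|,\ \inf_w\mu_w\bigl(t+\beta s_w-\widehat p_{gh}(\xi,\zeta_w)\bigr)\Bigr\}.
\end{equation}
Here $w$ ranges over the opposing types active at nodes $h$ with $g\to h$, and $\mu_w$ and $(\zeta_w,s_w)$ are their weights and points.

Suppose that $v$ puts weight $\mu$ on the point $z$ and the rest on a blank. Opposing types near the jackpot give him a bonus at least as high as opposing types who play a pure blank, so his worst bonus is $\mu W_v(z)$. In variants (a) and (b) his best bonus is $J$, and in variant~(c) we have $\rho'=\rho''=0$. Up to a constant that does not depend on his choice, his evaluation is therefore
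\begin{equation}\label{eq:eval}
\text{screening payoff}+\rho\mu W_v(z)+\frac{\rho''}N\int_0^1(\text{bonus against }w)\,dw .
\end{equation}

We call a tidy profile \emph{$\delta$-stable} if the point $z$ of every active type $v$ satisfies
\[
W_v(z')\le W_v(z)+\delta+\kappa\|z'-z\|\qquad\text{for all points $z'$ of his role.}
\]

\begin{lem}\label{lem:round}
Every equilibrium is tidy and $0$-stable. For $0<\eps<1$, every $\eps$-equilibrium can be changed into a tidy $(9K\sqrt\eps/\rho)$-stable profile, moving a weight of at most $\eps$ in the mixed bid of each core type.
\end{lem}

The proof is in Appendix~\ref{app:round}. The next lemma is the central step. Types read each other's bids in cycles, so one has to rule out errors that sustain themselves.

\begin{lem}\label{lem:key}
Let $0\le\delta\le1$. In a tidy $\delta$-stable profile, the point $(\xi,t)$ of every type $v$ active at a node $g$ satisfies
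\[
C\|\xi-\vec v\|\le6\delta/\eta^2\qquad\text{and}\qquad|t-F_g(v)|\le6\delta/\eta^2 .
\]
\end{lem}

\begin{proof}[Proof sketch]
(The complete proof is in Appendix~\ref{app:key}.) Consider the largest error in $\xi$, the largest excess of $t$, and the largest shortfall of $t$. A type gains from an excess only to cover an opposing shortfall, and can afford a shortfall only when there is an opposing excess. Each of these transfers is discounted by $\beta$. An error in $\xi$ costs much more at the tests than it can gain elsewhere. The three resulting inequalities force all three errors to be of order $\delta/\eta^2$.
\end{proof}

A tidy profile is \emph{ideal} if every type $v$ active at a node $g$ has the point $(\vec v,F_g(v))$, and every type active at the switch chooses within it $\yes$ if $f_o=0$ and $\no$ otherwise.

\begin{lem}\label{lem:ideal}
There is an ideal equilibrium, and all ideal equilibria agree outside one finite set of types. If the rule is \MIN, one of them is a \LEX{} equilibrium.
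\end{lem}

The proof is in Appendix~\ref{app:ideal}.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
By Lemmas~\ref{lem:round} and~\ref{lem:key}, in every equilibrium each type active at a node has the point $(\vec v,F_g(v))$. Together with Lemma~\ref{lem:ideal} this proves~(a), the interval being the core of $g$.

At the switch we have $W_v(y)=y\,\omega$, where $\omega=\gamma-\sup_w\mu_ws_w$ and $w$ ranges over the types active at $o$. Core types have $\mu_w=1$. So in a tidy $\delta$-stable profile with $\delta\le1$, Lemma~\ref{lem:key} gives
\[
|\omega-(\gamma-f_o)|\le6\delta/\eta^2 .
\]

For~(b), take $\delta=\gamma\eta^2/12$ and $\eps=(\rho\delta/(9K))^2$, and apply Lemma~\ref{lem:round} to an $\eps$-equilibrium. Then $\omega\ge\gamma/2$ if $f_o=0$, and $\omega\le-\gamma/2$ otherwise. Let $y'$ be the weight that the type at the center of the switch puts on the wrong bid. Stability gives $y'\gamma/2\le\delta+\kappa y'$, so $y'\le4\delta/\gamma\le1/12$. Undoing the change of Lemma~\ref{lem:round} adds at most $\eps\le1/12$. The same argument with $\delta=0$, applied to all types active at the switch, shows that every equilibrium is ideal. Essential uniqueness follows from Lemma~\ref{lem:ideal}.

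For~(c), we have $\omega=-f_o$ in every \MIN{} equilibrium. If $f_o>0$, then $\no$ has the better worst outcome. If $f_o=0$, the worst outcomes tie, and the best outcome increases strictly with the weight on $\yes$. Hence every \LEX{} equilibrium is ideal, and Lemma~\ref{lem:ideal} applies. The interval is the core of the switch.

For a fixed graph and fixed degrees, each number in the construction is obtained from the data by a bounded number of arithmetic operations, comparisons, and roundings. This gives the bounds on time and length.
\end{proof}

\section{Programs}\label{sec:prog}

We now turn computations into duels.

\begin{defn}[Program]
A \emph{program} has a finite set of states. Each state has a non-empty finite list of \emph{moves} $r=(\ell_r,S_r)$, where $\ell_r(x,y)$ is a rational affine function and $S_r$ is a non-empty set of states. A \emph{position} is a pair $(q,x)$ of a state and a number in $[0,1]$. The \emph{good} positions form the largest set with the following property: for each good $(q,x)$ there are a move $r$ of $q$ and a number $y\in[0,1]$ such that $\ell_r(x,y)=0$ and $(q',y)$ is good for all $q'\in S_r$.
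\end{defn}

All our programs contain a state $\top$ with the move $(0,\{\top\})$, so all positions at $\top$ are good. A state $q$ for which we list no move gets the move $(1,\{q\})$, so none of its positions is good.

Fix a rational $\beta\in(0,1)$, an initial position $(q_0,x_0)$ with $x_0$ rational, and $G=\max_r(\partial\ell_r/\partial x)^2$. Define \emph{costs} by
\begin{align*}
\phi_q(x)&=\min_{r\text{ a move of }q}\ \min_{y\in[0,1]}\bigl[\ell_r(x,y)^2+\beta\psi_r(y)\bigr],\\
\psi_r(y)&=\max_{q\in S_r}\ \max_{x\in[0,1]}\bigl[\beta\phi_q(x)-G(x-y)^2\bigr],\\
\psi_o&=\max_{x\in[0,1]}\bigl[\beta\phi_{q_0}(x)-G(x-x_0)^2\bigr].
\end{align*}
This system is again a contraction, so it has a unique continuous solution.

\begin{lem}\label{lem:prog}
All costs are non-negative, $\psi_o\ge\beta\phi_{q_0}(x_0)$, and $\psi_o=0$ if and only if $(q_0,x_0)$ is good. Let $D=1+\max_{r,x,y}\ell_r(x,y)^2/(1-\beta^2)$. One can write down a normalized duel with quadratic polynomials in which $f_o=\psi_o/(2D)$. Its graph does not depend on $\beta$, on $x_0$, or on the coefficients of the $\ell_r$.
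\end{lem}

\begin{proof}
Consider the following three properties.
\begin{itemize}
\item All the functions are non-negative.
\item If $(q,\bar x)$ is good, then $\phi_q(x)\le G(x-\bar x)^2$ for all $x$.
\item If $(q,\bar y)$ is good for all $q\in S_r$, then $\psi_r(\bar y)=0$.
\end{itemize}
The zero functions have these properties, and one iteration preserves them. For the first, take $x=y$ in the maximum. For the second, take the move $r$ and the number $\bar y$ that make $(q,\bar x)$ good, and use $\ell_r(x,\bar y)^2\le G(x-\bar x)^2$. The third follows from the second because $\beta<1$. Hence the solution has all three properties. In particular $\psi_o=0$ when $(q_0,x_0)$ is good.

Taking $x=y$ also gives $\psi_r(y)\ge\beta\phi_{q'}(y)$ for $q'\in S_r$, and similarly $\psi_o\ge\beta\phi_{q_0}(x_0)$. So if $(r,y)$ attains the minimum that defines $\phi_q(x)$, then
\begin{equation}\label{eq:descent}
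\ell_r(x,y)^2\le\phi_q(x)\qquad\text{and}\qquad\phi_{q'}(y)\le\beta^{-2}\phi_q(x)\ \text{ for all }q'\in S_r .
\end{equation}
Thus the set of positions of cost zero has the defining property of the good positions. It follows that $\psi_o=0$ implies that $(q_0,x_0)$ is good.

For the duel, give the states to bidder~2, and give the moves and $o$ to bidder~1. There are edges from each state to its moves, from each move $r$ to the states in $S_r$, and from $o$ to $q_0$. Their polynomials are
\[
P_{qr}=\frac{D-\ell_r(x,y)^2}{2D},\qquad P_{rq}=\frac{\beta D-G(x-y)^2}{2D},\qquad P_{oq_0}=\frac{\beta D-G(y-x_0)^2}{2D},
\]
all at most $1/2$. The functions $f_q=(D-\phi_q)/(2D)$, $f_r=\psi_r/(2D)$, and $f_o=\psi_o/(2D)$ solve~\eqref{eq:duel}. They are non-negative, since $\max\phi\le\max\ell^2+\beta^2\max\phi$ gives $\phi_q\le D$.
\end{proof}

\section{Approximate equilibria}\label{sec:approx}

\begin{thm}\label{thm:exp}
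There is a constant $m_0$ such that, under every cautious rule, $\Play(m_0)$ is EXPTIME-hard. Moreover, for each such rule there is $c>0$ such that no deterministic algorithm solves $\Play(m_0)$ in time $O(2^{cL})$ on inputs of length $L$. Both statements hold even for auctions that have an essentially unique equilibrium.
\end{thm}

\begin{proof}
Fix a language in $\mathrm{DTIME}(2^{O(n)})$ that is EXPTIME-hard and is not in $\mathrm{DTIME}(2^n)$. For instance, take the disjoint union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem. By~\cite{CKS}, $\mathrm{DTIME}(2^{O(n)})$ equals alternating linear space. So the language is accepted by a fixed one-tape alternating machine that uses linear space. After adding a step counter, we may assume that all its computation paths halt.

\emph{The machine.} We make the tape circular, of a length $n$ linear in the input, and let the head move only to the right, as in~\cite{NW}.\footnote{To simulate a move to the left, write a marker and go once around the tape, shifting each symbol by one cell. On returning, treat the marker as the symbol being carried.} We may assume that a universal state only branches to a non-empty set of states, without touching the tape. An existential state has instructions of the form ``read $a$, write $a'$, move right, enter $q'$.'' The accepting state is $\top$, and a configuration with no applicable instruction rejects.

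Name the tape symbols $1,\dots,H-2$ and put $\theta=H^{-n}$. A tape that reads $a_1\dots a_n$, starting at the head, is encoded by $\bar x=\sum_ja_jH^{-j}$. Every code is a multiple of $\theta$ in $[1/H,1-1/H]$. For an instruction that reads $a$ and writes $a'$, consider $H\bar x-a+a'\theta$. If $a=a_1$, this is the code of the next tape. Otherwise it differs from a code by a non-zero integer, so its distance from $[0,1]$ is at least $1/H\ge\theta$.

\emph{The program.} Its states are those of the machine and one more state, $\Grid$. The moves are
\[
\begin{array}{ll}
(Hx-a+a'\theta-y,\ \{q',\Grid\})&\text{for each instruction of an existential state},\\
(x-y,\ S\cup\{\Grid\})&\text{for a universal state that branches to }S,\\
(x-\theta-y,\ \{\Grid\})\ \text{ and }\ (x,\ \{\top\})&\text{for }\Grid .
\end{array}
\]
Let $(q_0,x_0)$ encode the initial configuration. Multiples of $\theta$ are good at $\Grid$, so $(q_0,x_0)$ is good if the machine accepts.

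Let $Q$ be the number of states, and put
\[
T=3QH^n,\qquad\beta=1-\frac1{8T},\qquad\lambda=\frac{\theta^2}{6H}.
\]
We claim that $\phi_{q_0}(x_0)\ge\lambda^2/2$ if the machine rejects.

\emph{Proof of the claim.} Suppose not. A \emph{descent} starts at $(q_0,x_0)$ and repeatedly takes a minimizing pair $(r,y)$ and passes to $(q',y)$ for some $q'\in S_r$. Since $\beta^{4T}\ge1/2$, \eqref{eq:descent} shows that each of the first $2T$ steps of every descent has $|\ell_r(x,y)|<\lambda$.

We build a descent $(q_j,x_j)$ and a computation path of rejecting configurations $(q_j,\bar x_j)$, for $j\le T$, such that $|x_j-\bar x_j|\le\theta/(2H)$. Start with $\bar x_0=x_0$. Given stage $j<T$, let $(r,y)$ be minimizing. As $\lambda<1$, the move $r$ is an instruction or a branching. Let $\bar y$ solve $\ell_r(\bar x_j,\bar y)=0$. Then
\[
|y-\bar y|\le\theta/2+\lambda<\theta .
\]
Since $y\in[0,1]$, the move is applicable at $(q_j,\bar x_j)$, and $\bar y$ is the code of the resulting tape.

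Now continue the descent from $y$ into $\Grid$. Each use of the first move of $\Grid$ lowers the number by at least $\theta/2$, so the second move is used within $2/\theta+1\le T$ steps. Adding up the errors of these steps, $y$ is within $3\lambda/\theta=\theta/(2H)$ of a multiple of $\theta$. That multiple is $\bar y$, because $\theta/2+\lambda+\theta/(2H)<\theta$.

The configuration $(q_j,\bar x_j)$ rejects, so $(q_{j+1},\bar y)$ rejects for some machine state $q_{j+1}\in S_r$. Set $x_{j+1}=y$ and $\bar x_{j+1}=\bar y$. We obtain a computation path longer than the number of configurations. It repeats a configuration, contrary to the assumption that all paths halt. This proves the claim.

\emph{The auction.} By Lemma~\ref{lem:prog}, $f_o=0$ if the machine accepts, and $f_o\ge\lambda^2/(8D)$ if it rejects. Apply Theorem~\ref{thm:sim}(b) with $\gamma=\lambda^2/(16D)$. The number of bids depends only on the machine, and all numbers have $O(n)$ bits. A correct answer to the resulting instance of $\Play$ exceeds $1/2$ exactly when the machine accepts. This is a polynomial-time reduction with output of linear length, which gives both statements.
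\end{proof}

By Lemma~\ref{lem:ideal}, the hard instances for \MIN{} have a \LEX{} equilibrium. Every such equilibrium is a \MIN{} equilibrium, so the same lower bound applies to computing \LEX{} equilibria.

\begin{cor}\label{cor:grid}
Consider auctions with at most $m_0$ bids per bidder in which the types are $\{0,\frac1Z,\dots,1\}$, with $Z$ given in binary. Finding, within $1/4$, the probability with which a given type plays a given bid in some exact \MIN{} equilibrium is EXPTIME-hard. For some $c>0$ it cannot be done in deterministic time $O(2^{cL})$.
\end{cor}

\begin{proof}
Take a hard instance for \MIN, and choose $Z\ge1/\eps$, with linearly many bits, so that the designated type is on the grid. The finite game has a \MIN{} equilibrium~\cite{Neh}. Extend any such equilibrium to $[0,1]$ by letting each type copy a nearest grid type. The set of mixed bids in use does not change, and utilities are $1$-Lipschitz in the type. So the extension is an $\eps$-equilibrium.
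\end{proof}

\section{Exact equilibria}\label{sec:exact}

\begin{thm}\label{thm:undec}
There is a constant $m_0$ such that the following problems are undecidable for auctions with at most $m_0$ bids per bidder.
\begin{enumerate}
\item Under any fixed cautious rule: given an auction that has an essentially unique equilibrium, decide whether a given bid is used.
\item Given an auction that has an essentially unique \LEX{} equilibrium, in which either all types in a given interval play $\yes$ or all of them play $\no$, decide which is the case.
\end{enumerate}
\end{thm}

\begin{proof}
There is a fixed two-counter machine for which it is undecidable, given $n$, whether it halts from the counter values $(n,0)$~\cite{Min}. Encode the values $(i,j)$ by $x=2^{-i}3^{-j}$.

For each non-empty $\Pi\subseteq\{2,3\}$, add a state $Y_\Pi$ with the move $(x-1,\{\top\})$ and the moves $(px-y,\{Y_\Pi\})$ for $p\in\Pi$. A positive number cannot be multiplied by $2$ or $3$ forever inside $[0,1]$. So for $x>0$, the position $(Y_\Pi,x)$ is good exactly when $1/x$ is a possibly empty product of primes from $\Pi$.

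Consider an instruction that acts on the counter of the prime $p$, and let $p'$ be the other prime. An increment followed by $q'$ becomes the move $(x/p-y,\{q'\})$. The instruction ``if zero go to $q'$, otherwise decrement and go to $q''$'' becomes the two moves
\[
(x-y,\ \{q',Y_{\{p'\}}\})\qquad\text{and}\qquad(px-y,\ \{q'',Y_{\{2,3\}}\}).
\]
The halting state has no listed move. At a code, the only move whose auxiliary position is good is the one that the machine takes. Hence $(q_0,2^{-n})$ is good if and only if the machine never halts. Apply Lemma~\ref{lem:prog} with $\beta=1/2$. The two statements follow from Theorem~\ref{thm:sim}(a), with the bid $b_o$, and from Theorem~\ref{thm:sim}(c).
\end{proof}

\section{Summary and future directions}

With independent priors and private values, the opponent's strategy matters only through a few averages. Once the worst case receives positive weight, each type can respond to a different part of that strategy. We showed that this lets a one-shot auction with a bounded number of bids solve an infinite-horizon game. A task that takes polynomial time under the uniform prior then requires exponential time, and a decidable prediction becomes undecidable. A general method for analyzing mechanisms under type ambiguity must therefore use more structure than finitely many actions and one-dimensional private values. We leave three directions open.

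\underline{Structured mechanisms}: We choose the two bidders' tables independently. In budget-balanced bilateral trade the two sides share one table, and standard auctions are monotone in the bids. We do not know whether either restriction makes mixed equilibria tractable.

\underline{Few bids}: Our $m_0$ comes from a fixed machine and is large. It would be interesting to find the smallest number of bids at which the gap appears.

\underline{Other decision models}: The proof needs positive weight on the worst outcome. It does not cover rules with $\rho=0<\rho'$, or minimax regret~\cite{HB}.

\appendix

\section{Proof of Proposition~\ref{prop:bayes} (The Bayesian rule)}\label{app:bayes}

Let $\bar y$ be the opponent's average mixed bid. The evaluation of each bid is affine in $v$, with coefficients linear in $\bar y$. Say that $\bar x\in\Delta(B^i)$ \emph{fits} $\bar y$ if the bids can be ordered so that the following holds: when $[0,1]$ is cut into consecutive intervals of lengths $\bar x_b$, every bid with $\bar x_b>0$ is optimal at both ends of its interval.

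If $\bar x$ fits $\bar y$, the corresponding cutoff strategy is a best response with average $\bar x$. Conversely, the average of any best response fits $\bar y$. To see this, order the bids by slope. The slopes of optimal bids are non-decreasing in $v$, and two bids of equal slope that are each optimal somewhere have identical evaluations.

The set of $\bar x$ that fit $\bar y$ is therefore non-empty and convex. The relation is closed, as it is a finite union of closed conditions. By Kakutani's theorem there are pairs that fit each other, and these pairs are exactly the averages of equilibria.

For fixed $m$ they form a semi-algebraic set in a fixed number of variables, defined by a fixed number of polynomials of bounded degree. For such sets one can decide emptiness and compute an algebraic point in polynomial time~\cite{BPR}. Adding the condition $\bar x_b>0$ decides whether $b$ is used in some equilibrium.

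Finally, take any point of the set and round its cutoffs down to multiples of $2^{-r}$. Each type now plays a bid that is optimal, against the original average, for a type within $2^{-r}$ of him. Each average moves by $O(m2^{-r})$ in total weight. So the profile is an $\eps$-equilibrium for some $r$ linear in the input length.\qed

\section{Proof of Lemma~\ref{lem:round} (Tidying an equilibrium)}\label{app:round}

We first show that a bid whose role is not near $v$ is worse, by at least $1$ and against every opposing bid, than any bid of a role with nearest center. For $v\le1$ it loses at least $M(\frac49-\frac14)/R^2\ge2K+1$ in screening payoff, while bonuses lie in $[-K,K]$. For $v>1$ it loses at least
\[
\frac{2M}R\Bigl(v-1+\frac1R\Bigr)\ge\frac{2Mv}{R^2}=12(2K+1)v,
\]
while bonuses, being affine in $v$, lie in $[-2Kv,2Kv]$.

Hence in an $\eps$-equilibrium each type puts weight at most $\eps$ on roles not near him. Move this weight to a fixed bid of a nearest role. The profile becomes tidy. A type's own change does not lower his evaluation. For $v\le1$, the opponent's change shifts every evaluation by at most $2K\eps$. So each type $v\le1$ is now within $(1+4K)\eps$ of a best response.

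Consider an active type with weight $\mu$ and point $z$. The integral over $w\in[0,1]$ of the bonus of a point is an affine function of that point, bounded by $K$ on the unit cube. It is therefore $2K$-Lipschitz. Replacing $z$ by $z'$ in~\eqref{eq:eval} gives
\[
W_v(z')-W_v(z)\le\frac{(1+4K)\eps}{\rho\mu}+\kappa\|z'-z\| .
\]
For $\eps=0$ nothing was moved, and this proves the first statement.

For $\eps>0$, let each active type with $\mu<\sqrt\eps$ move this weight to the blank near him. This does not affect core types, and it changes every $W_v$ by at most $2K\sqrt\eps$. The remaining active types satisfy the stability condition with
\[
\delta=(1+4K)\sqrt\eps/\rho+4K\sqrt\eps\le9K\sqrt\eps/\rho .
\]
This proves the second statement.\qed

\section{Proof of Lemma~\ref{lem:key} (Errors cannot sustain themselves)}\label{app:key}

Take suprema over all types of both bidders that are active at nodes, and define
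\[
A=\sup C\|\xi-\vec v\|,\qquad E_+=\sup\,(t-F_g(v))_+,\qquad E_-=\sup\,(F_g(v)-t)_+ .
\]
Let $E=\max\{A,E_+,E_-\}$, which is finite because $\Sigma$ is bounded.

Fix a type $v$ active at $g$, with point $z=(\xi,t)$. Write $F=F_g(v)$, $a=\|\xi-\vec v\|$, and $e=t-F$.

\emph{Upper bounds on $W_v(z)$.} From $\xi_k-v^k=(\xi_k-v\xi_{k-1})+v(\xi_{k-1}-v^{k-1})$ we get $a\le d\max_k|\xi_k-v\xi_{k-1}|$. So the first term in~\eqref{eq:W} gives
\begin{equation}\label{eq:u1}
W_v(z)\le-\eta t-10Ca .
\end{equation}
Next take the core type $w$ for which the last inequality in~\eqref{eq:bell} is an equality. It has $\mu_w=1$, so~\eqref{eq:lip} gives
\begin{equation}\label{eq:u2}
W_v(z)\le-\eta t+e+\beta E_++2A .
\end{equation}

\emph{A lower bound on $W_v(z)$.} By~\eqref{eq:bell}, \eqref{eq:lip}, and $s_w\ge0$, every $w$ that appears in~\eqref{eq:W} satisfies
\begin{equation}\label{eq:safe}
\widehat p_{gh}(\vec v,\zeta_w)-\beta s_w\le A+\min\{\tfrac12,\ F+\beta E_-\} .
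\end{equation}
In particular $W_v(\vec v,\frac12)\ge-\eta/2-A$. The point $(\vec v,\frac12)$ is within $d+1\le C$ of $z$, and $\kappa C\le1$. So stability and~\eqref{eq:u1} give $10Ca\le\eta/2+A+2$. Taking the supremum, and using $\eta<1/2$, we get $A\le1/4$.

Let $t'$ be the right-hand side of~\eqref{eq:safe}. Then $F\le t'\le\min\{1,\,F+A+\beta E_-\}$. Hence $z'=(\vec v,t')$ lies in $\Sigma$, satisfies $\|z'-z\|\le3E$, and has $W_v(z')=-\eta t'$. With $\delta_*=\delta+3\kappa E$, stability gives
\begin{equation}\label{eq:low}
W_v(z)\ge-\eta(F+A+\beta E_-)-\delta_* .
\end{equation}

\emph{Closing the inequalities.} Comparing~\eqref{eq:low} with~\eqref{eq:u1} and~\eqref{eq:u2} yields
\begin{align}
\eta e+10Ca&\le\eta(A+\beta E_-)+\delta_*,\label{eq:i1}\\
-(1-\eta)e&\le\beta E_++2A+\eta(A+\beta E_-)+\delta_* .\label{eq:i2}
\end{align}
The right-hand sides are non-negative and do not depend on $v$. From~\eqref{eq:i1},
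\[
E_+\le A+\beta E_-+\delta_*/\eta .
\]
Take the supremum in~\eqref{eq:i2} and substitute this bound. Since $1-\eta-\eta\beta-\beta^2=\eta(1+\beta)$ and $\beta+\eta\le1$, we obtain
\[
\eta(1+\beta)E_-\le3A+\delta_*/\eta .
\]
Now use $e\ge-E_-$ in~\eqref{eq:i1}:
\[
10A\le\eta(1+\beta)E_-+\eta A+\delta_*\le4A+2\delta_*/\eta .
\]
Thus $A\le\delta_*/(3\eta)$. It follows that $E_-\le2\delta_*/\eta^2$ and then that $E_+\le3\delta_*/\eta^2$. Therefore
\[
E\le\frac{3\delta}{\eta^2}+\frac{9\kappa}{\eta^2}E\le\frac{3\delta}{\eta^2}+\frac E2 ,
\]
so $E\le6\delta/\eta^2$.\qed

\section{Proof of Lemma~\ref{lem:ideal} (Existence and uniqueness)}\label{app:ideal}

Let the opponent's strategy be ideal. By Appendix~\ref{app:round}, a best response uses only roles near the type.

\emph{Choice within a role.} Let $v$ be near a node $g$, and put $z^*=(\vec v,F_g(v))$. By~\eqref{eq:bell} and~\eqref{eq:W}, $W_v(z^*)=-\eta F_g(v)$. Let $z=(\xi,t)$ be any point, with $a$ and $e$ as in Appendix~\ref{app:key}. The arguments for~\eqref{eq:u1} and~\eqref{eq:u2} give
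\[
W_v(z)-W_v(z^*)\le\min\{-\eta e-10Ca,\ (1-\eta)e+Ca\}\le-\frac\eta2\|z-z^*\| .
\]
For the last step, use the first term if $e\ge0$. If $e<0$, average the two terms with weights $\frac14$ and $\frac34$, which gives $(\frac34-\eta)e-\frac74Ca$.

The integral term in~\eqref{eq:eval} changes by at most $\rho\mu\kappa\|z-z^*\|$, and $\kappa<\eta/2$. So $z^*$ is the unique best point. At the switch, $W_v(y)=y(\gamma-f_o)$. In variant~(b) we have $|\gamma-f_o|\ge\gamma>\kappa$, so the ideal bid is the unique best one. In variant~(c) it is best under \MIN, and it is the unique best one under \LEX.

\emph{Choice between roles.} Consider the interval of types near both $j$ and $j+1$. With the choice within each role settled, the evaluation is affine in the weight $\mu$. So a type compares the two roles by the difference of their evaluations.

The screening part of the advantage of $j+1$ has slope $2M/R\ge24RK$ in $v$. The remaining part is $2C$-Lipschitz in $v$. Indeed, $W_v(z^*)=-\eta F_g(v)$, and the bonus of $z^*$ against each ideal opposing type is $2C$-Lipschitz because its test terms vanish. Bonuses in the other roles do not depend on $v$. The advantage thus increases with slope at least $16RK$. There is a cutoff below which the types strictly prefer $j$ and above which they strictly prefer $j+1$.

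In particular, every ideal equilibrium is given by such cutoffs, apart from the bids of the cutoff types themselves. These bids affect no evaluation. The opposing cutoffs enter the advantage only through the integral in~\eqref{eq:eval}. Moving each of them by at most $s$ changes the opposing strategy on a set of measure at most $Rs$. This changes the advantage by at most $4KRs$, and so moves each best-response cutoff by at most $s/4$.

The best-response map on vectors of cutoffs is therefore a contraction. Its unique fixed point gives an ideal equilibrium, and all ideal equilibria agree outside these cutoffs.

Finally, let the rule be \MIN. Every type other than a cutoff type has a unique best role, and within it the ideal choice is optimal under \LEX. A cutoff type has the same worst outcome for all mixtures of the ideal choices in his two roles. His best outcome is attained against the jackpot and is affine in the mixture. Let him choose a role that maximizes it. This changes no worst or best outcome of any other type, so the resulting profile is a \LEX{} equilibrium.\qed

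\end{document}
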